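# A frequency theorem for the rational matrix equations of stochastic control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic Riccati equations, frequency theorem, transfer functions, Hamiltonian matrices, spectral factorization

## 1 Introduction

For a stable deterministic system with positive definite control weight, the algebraic Riccati equation has a stabilizing solution exactly when the Popov function is uniformly positive on the imaginary axis. Equivalent conditions involve a Hamiltonian matrix or a spectral factorization ([Wil71], [LR95]). Under multiplicative white noise the Riccati equation turns into a rational matrix equation $\mathcal R(X)=0$ [Won68]. Damm and Hinrichsen [DH] analyze this equation by Newton's method, after observing that Hamiltonians and factorizations do not seem to carry over. Similarly, the "stochastic $H^\infty$-norm" of [HP98] is defined as an operator norm, without a function of which it would be the supremum.

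We show that an exact frequency-domain theory exists if a frequency is allowed to be a *tuple of matrices*. Consider an internally stable Itô system with $n$ states and $N\ge1$ Wiener processes, where the noise may depend on both state and control. Its transfer function is

$$I\otimes D+(I\otimes C)\Big(Z_0\otimes I-I\otimes A-\sum_{i=1}^N Z_i\otimes A_i\Big)^{-1}\Big(I\otimes B+\sum_{i=1}^N Z_i\otimes B_i\Big),$$

and the role of the imaginary axis is taken by the set $Z_0+Z_0^*=\sum_{i\ge1} Z_iZ_i^*$. For such systems we prove the following.

- For an arbitrary, possibly indefinite weight matrix, $\mathcal R(X)=0$ has a stabilizing solution in its positive domain if and only if a Popov function is uniformly positive at the $n\times n$ points of this set. Equivalent conditions are given in terms of a family of Hamiltonian matrices and of a spectral factorization (Theorem 16). The solution itself can be expressed through the Popov function (Theorem 18).
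- The stochastic $H^\infty$-norm is the supremum norm of the transfer function over the same points (Theorem 13).
- The order $n$ is optimal, even for one input and one Wiener process (Theorem 20). Moreover, no semialgebraic family of scalar conditions that are linear in the weight matrix can characterize nonnegativity of the cost with a number of parameters independent of $n$ (Theorem 21).

These results rest on a Laplace transform for adapted processes. It identifies all bounded time-invariant operators, finite-dimensional or not, with bounded functions of matrix frequencies (Theorem 7).

Earlier frequency-domain results for Itô systems are of a different kind. Dokuchaev [Dok] obtains a criterion with one scalar frequency for nonrandom controls. Wu and Zhou [WZ01] and Damm and Jacob [DJ20] characterize solvability by conditions on quadratic forms over infinite-dimensional spaces. Guo and Liang [GL23] find Toeplitz and symplectic structures in stochastic Riccati equations by means of semi-tensor products.

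The closest mathematical relatives belong to noncommutative function theory, and several of our ideas come from there. A Cayley transformation maps our frequency domain onto the ball of row contractions. For that ball and the full Fock space, the analogue of Theorem 7 and the factorization of positive Toeplitz operators are known ([Pop95], [SSS18]). So are a bounded real lemma [BGM06] and the description of stability by matrix points [JMS21]. Theorems 7 and 10, and Theorem 13 without the bound on the order, should be seen as their Itô counterparts. Our symbol map is modelled on Popescu's Poisson transform [Pop99], and our shifts form Arveson's regular representation of a product system [Arv90]. We also use the duality idea of [Ran96] and the rank reduction of [Pat98]. To our knowledge, the transform for adapted processes, the resulting frequency theorem with its exact order, the solution formula and the lower bounds are new. None of the Fock space results is needed in the proofs.

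Sec. 2 recalls the equation. Sec. 3 introduces the transform, and Sec. 4 applies it to Itô systems. The main results are in Sec. 5.

## 2 The system and its Riccati operator

All matrices are complex, which includes the case of real data. We write $\mathcal H^n$ for the real space of Hermitian $n\times n$ matrices with the trace inner product. Let $w_1,\dots,w_N$ be the coordinate processes on Wiener space, $(\mathcal F_t)$ their completed filtration, and $\mathcal E$ the expectation. Let $L^2_m$ be the Hilbert space of non-anticipating $\mathbb C^m$-valued processes with $\mathcal E\int_0^\infty|v|^2dt<\infty$. Sums over $i$ run from $1$ to $N$. The system is

$$dx=(Ax+Bv)\,dt+\sum_i(A_ix+B_iv)\,dw_i,\qquad y=Cx+Dv, \tag{1}$$

with $x\in\mathbb C^n$, $v\in\mathbb C^m$, $y\in\mathbb C^q$. It is *internally stable* if $\mathcal E|x(t)|^2$ decays exponentially for $v=0$ and every initial state. It is *stabilizable* if some feedback $v=Fx$ makes it internally stable. Put $\mathcal K(Y)=AY+YA^*+\sum_iA_iYA_i^*$.

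**Theorem 1** (see [DH], Theorems 2 and 12, Corollary 13) *Internal stability is equivalent to each of the following: $\sigma(\mathcal K)\subset\mathbb C_-$; $\mathcal K(Y)<0$ for some $Y>0$; $\mathcal K^*(X)<0$ for some $X>0$. In that case $-\mathcal K^{-1}$ and its adjoint preserve nonnegative and positive definiteness. In any case, the spectral abscissa of $\mathcal K$ is an eigenvalue with an eigenvector $Y\ge0$.*

For an internally stable system, $x\in L^2_n$ whenever $v\in L^2_m$. For $x(0)=0$, the operators $\boldsymbol G:v\mapsto x$ and $\boldsymbol L:v\mapsto y$ are bounded [HP98].

Define $\mathcal A:\mathcal H^n\to\mathcal H^{n+m}$ by

$$\mathcal A(X)=\begin{bmatrix}A^*X+XA&XB\\B^*X&0\end{bmatrix}+\sum_i\begin{bmatrix}A_i&B_i\end{bmatrix}^*X\begin{bmatrix}A_i&B_i\end{bmatrix}.$$

Given a weight matrix $M\in\mathcal H^{n+m}$, write

$$M=\begin{bmatrix}P_0&S_0\\S_0^*&Q_0\end{bmatrix},\qquad \mathcal A(X)+M=\begin{bmatrix}P(X)&S(X)\\S(X)^*&Q(X)\end{bmatrix}.$$

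The Riccati operator is the Schur complement

$$\mathcal R(X)=P(X)-S(X)Q(X)^{-1}S(X)^*,\qquad \operatorname{dom}_+\mathcal R=\{X\mid Q(X)>0\}.$$

A matrix $X$ is *stabilizing* if the feedback $F=-Q(X)^{-1}S(X)^*$ is stabilizing. In [DH] the noise term may be any positive operator. Here it always comes from a system (1).

**Theorem 2** ([DH], Theorems 17 and 25, Proposition 18) *Let (1) be stabilizable and $Q_0>0$. If $\mathcal A(X)+M>0$ is solvable, then $\mathcal R(X)=0$ has a unique stabilizing solution $X_+\in\operatorname{dom}_+\mathcal R$. It is the largest solution of $\mathcal R(X)\ge0$ in $\operatorname{dom}_+\mathcal R$.*

For $\xi\in\mathbb C^{n\times k}$ and $u\in\mathbb C^{m\times k}$ let $W(\xi,u)=\begin{bmatrix}\xi\\u\end{bmatrix}\begin{bmatrix}\xi\\u\end{bmatrix}^*$. The adjoint of $\mathcal A$ satisfies

$$\mathcal A^*(W(\xi,u))=(A\xi+Bu)\xi^*+\xi(A\xi+Bu)^*+\sum_i(A_i\xi+B_iu)(A_i\xi+B_iu)^*. \tag{2}$$

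If (1) is internally stable, $x(0)=x_0$ and $v\in L^2_m$, then Itô's formula gives

$$\mathcal A^*(W)=-x_0x_0^*\qquad\text{for}\quad W=\mathcal E\int_0^\infty W(x(t),v(t))\,dt. \tag{3}$$

In particular, for $x_0=0$ this matrix lies in the cone

$$\mathcal W=\{W\ge0\mid\mathcal A^*(W)=0\}.$$

## 3 A Laplace transform for adapted processes

### 3.1 Matrix frequencies

**Definition 3** *A* frequency of order $k$ *is a tuple $\lambda=(Z_0,\dots,Z_N)$ of $k\times k$ matrices. We put*

$$r(\lambda)=Z_0+Z_0^*-\sum_iZ_iZ_i^*.$$

*The frequencies of order $k$ with $r(\lambda)>0$, $r(\lambda)\ge0$ and $r(\lambda)=0$ form the sets $\mathcal U_k$, $\overline{\mathcal U}_k$ and $\mathcal I_k$, respectively.*

Direct sums and similarities are taken componentwise. For $s\in\mathbb C$, the frequency $\lambda+s$ has $Z_0+sI$ in place of $Z_0$. On $\mathbb C^k\otimes\mathbb C^n$ and similar spaces we often omit identity factors: system and weight matrices act on the second factor, and $k\times k$ matrices attached to a frequency act on the first.

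For $\lambda\in\mathcal U_k$ let $\Phi=\Phi_\lambda$ solve

$$d\Phi=-Z_0\Phi\,dt+\sum_iZ_i\Phi\,dw_i,\qquad\Phi(0)=I.$$

This equation is internally stable by Theorem 1 with $Y=I$. Hence for $R\in\mathcal H^k$ the matrix $Y_R=\mathcal E\int_0^\infty\Phi R\Phi^*dt$ is the unique solution of

$$Z_0Y+YZ_0^*-\sum_iZ_iYZ_i^*=R.$$

In particular $Y_{r(\lambda)}=I$. The *Laplace transform* of $v\in L_m^2$ is

$$\hat v(\lambda)=\mathcal E\int_0^\infty\Phi(t)\otimes v(t)\,dt\in\mathbb C^{km\times k}.$$

For $\zeta\in\mathbb C^k\otimes\mathbb C^m$ define $\varphi_\zeta\in\mathbb C^k\otimes L^2_m$ by $\varphi_\zeta(t)=\Phi(t)^*\zeta$. Then, for $\eta\in\mathbb C^k$,

$$\langle\hat v(\lambda)\eta,\zeta\rangle=\langle\eta\otimes v,\varphi_\zeta\rangle,\qquad\langle R\varphi_\zeta,\varphi_{\zeta'}\rangle=\langle Y_R\zeta,\zeta'\rangle. \tag{4}$$

The map $\zeta\mapsto\varphi_\zeta$ is injective. So the columns of $\hat v(\lambda)$, as $v$ varies, span $\mathbb C^{km}$. We call the processes $(\eta^*\otimes I)\varphi_\zeta\in L^2_m$ *elementary*. They form a linear subspace, because sums correspond to direct sums of frequencies.

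**Lemma 4** *The Laplace transform is injective. Equivalently, the elementary processes are dense in $L^2_m$.*

**Proof:** The equivalence follows from (4). Let $\hat v=0$ and fix indices $i_1,\dots,i_p$, $p\ge0$. On $\mathbb C^{p+1}$ with basis $e_0,\dots,e_p$ take

$$Z_0=\operatorname{diag}(s_0,\dots,s_p),\qquad Z_i=\sum_{j:\,i_j=i}e_je_{j-1}^*,\qquad \operatorname{Re}s_j>1.$$

This frequency lies in $\mathcal U_{p+1}$. The entry $e_p^*\Phi(t)e_0$ is the iterated integral

$$\int_{0<t_1<\dots<t_p<t}e^{-s_0t_1-s_1(t_2-t_1)-\dots-s_p(t-t_p)}\,dw_{i_1}(t_1)\cdots dw_{i_p}(t_p).$$

The corresponding entry of $\hat v(\lambda)$ is therefore the ordinary Laplace transform, in the variables $t_1,t_2-t_1,\dots,t-t_p$, of the kernel with indices $i_1,\dots,i_p$ in the Wiener–Itô expansion of $v(t)$. So all these kernels vanish, and $v=0$. □

The *symbol* of a bounded operator $T:L^2_m\to L^2_q$ is the matrix function $\hat T$ defined by

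$$\langle\hat T(\lambda)\zeta,\zeta'\rangle=\langle(r(\lambda)\otimes T)\varphi_\zeta,\varphi_{\zeta'}\rangle.$$

By (4), the map $\zeta\mapsto r(\lambda)^{1/2}\varphi_\zeta$ is an isometry. Hence $\|\hat T(\lambda)\|\le\|T\|$, the symbol of the identity is $I$, and the symbol of $T^*$ is $\hat T^*$.

**Lemma 5** *A bounded self-adjoint operator $T$ on $L^2_m$ is nonnegative if and only if $\hat T\ge0$ on all $\mathcal U_k$.*

**Proof:** Necessity is clear. For the converse, take $\lambda\in\mathcal U_k$ and $R>0$, and put

$$Y=Y_R>0,\qquad\lambda'=Y^{-1/2}\lambda Y^{1/2}. \tag{5}$$

Then $r(\lambda')=Y^{-1/2}RY^{-1/2}>0$ and $\Phi_{\lambda'}^*Y^{1/2}=Y^{1/2}\Phi_\lambda^*$. Hence

$$\langle(R\otimes T)\varphi_\zeta,\varphi_\zeta\rangle=\langle\hat T(\lambda')Y^{1/2}\zeta,Y^{1/2}\zeta\rangle\ge0.$$

Letting $R\to\eta\eta^*$ gives $\langle Tv,v\rangle\ge0$ for all elementary $v$. Now apply Lemma 4. □

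### 3.2 Time-invariant operators

Let $\theta_\tau$ be the Wiener shift, $(\theta_\tau w)(t)=w(t+\tau)-w(\tau)$. For a square integrable $\mathcal F_\tau$-measurable scalar $f$ put

$$(U_{\tau,f}v)(t)=f\cdot\big(v(t-\tau)\circ\theta_\tau\big)\quad(t>\tau),\qquad (U_{\tau,f}v)(t)=0\quad(t\le\tau).$$

This starts the input $v$ at time $\tau$, with an amplitude that may depend on the past.

**Definition 6** *A bounded operator $T:L^2_m\to L^2_q$ is* time-invariant *if it commutes with all $U_{\tau,f}$.*

*The space $H^\infty_{q\times m}$ consists of the functions $H$ with $H(\lambda)\in\mathbb C^{kq\times km}$ for $\lambda\in\mathcal U_k$, $k\ge1$, such that $\|H\|_\infty=\sup_{k,\lambda}\|H(\lambda)\|<\infty$ and, for every rectangular matrix $R$,*

$$R\lambda=\lambda'R\quad\Longrightarrow\quad(R\otimes I)H(\lambda)=H(\lambda')(R\otimes I). \tag{6}$$

By (6), $H$ respects direct sums and similarities. The next result is a stochastic version of the theorem of Fourès and Segal [FS55].

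**Theorem 7** *The map $T\mapsto\hat T$ is a bijection from the bounded time-invariant operators $L^2_m\to L^2_q$ onto $H^\infty_{q\times m}$. It satisfies*

$$\widehat{Tv}=\hat T\hat v,\qquad\|T\|=\|\hat T\|_\infty.$$

**Proof:** From $\Phi(t+\tau)=(\Phi(t)\circ\theta_\tau)\Phi(\tau)$ and the independence of increments we obtain

$$\widehat{U_{\tau,f}v}(\lambda)=\hat v(\lambda)\,\mathcal E[f\Phi(\tau)]. \tag{7}$$

Let $T$ be time-invariant and $\psi=(I\otimes T^*)\varphi_\zeta$. By (4) and (7),

$$\langle\eta\otimes U_{\tau,f}v,\psi\rangle=\langle\mathcal E[f\Phi(\tau)]\eta\otimes v,\psi\rangle.$$

Take for $v$ a constant vector times the indicator function of $[0,h]$, and let $f$ and $\eta$ vary. This yields

$$\mathcal E\Big[\frac1h\int_\tau^{\tau+h}\psi\,dt\,\Big|\,\mathcal F_\tau\Big]=\varphi_{\zeta_h}(\tau),\qquad\zeta_h=\frac1h\int_0^h\mathcal E\psi\,dt.$$

As $h\to0$, the left side converges to $\psi$ in $\mathbb C^k\otimes L^2_m$. The right side stays in a fixed finite-dimensional space. So $\psi=\varphi_{\zeta'}$ for some $\zeta'$, and the definition of the symbol identifies $\zeta'$:

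$$(I\otimes T^*)\varphi_\zeta=\varphi_{\hat T(\lambda)^*\zeta}. \tag{8}$$

By (4), this says $\widehat{Tv}=\hat T\hat v$. It also shows that $\gamma^2I-TT^*$ has the symbol $\gamma^2I-\hat T\hat T^*$. Lemma 5 now gives $\|T\|=\|\hat T\|_\infty$.

If $R\lambda=\lambda'R$, then $R\Phi_\lambda=\Phi_{\lambda'}R$, and hence $(R\otimes I)\hat v(\lambda)=\hat v(\lambda')R$. Apply this to $v$ and to $Tv$. Since the columns of the matrices $\hat v(\lambda)$ span $\mathbb C^{km}$, we get (6) for $\hat T$.

Conversely, let $H\in H^\infty_{q\times m}$. The pairs

$$\big((\eta^*\otimes I)\varphi_\zeta,\ (\eta^*\otimes I)\varphi_{H(\lambda)^*\zeta}\big)$$

form a linear subspace of $L^2_q\times L^2_m$, because $H$ respects direct sums. In the notation of (5),

$$|Y^{1/2}H(\lambda)^*\zeta|=|H(\lambda')^*Y^{1/2}\zeta|\le\|H\|_\infty|Y^{1/2}\zeta|.$$

Let $R\to\eta\eta^*$ and use (4). In each pair, the norm of the second component is then at most $\|H\|_\infty$ times that of the first. So the pairs form the graph of a densely defined bounded operator. Its adjoint $T$ satisfies $\widehat{Tv}=H\hat v$ by (4). It is time-invariant by (7) and Lemma 4, and $\hat T=H$ by the spanning property. □

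For example, the delay $v\mapsto v(\cdot-h)$ has the symbol $e^{-hZ_0}$. Thus Theorem 7 also covers systems that have no finite-dimensional Riccati equation.

## 4 The transfer function of an Itô system

For a frequency $\lambda$ put

$$A(\lambda)=I\otimes A+\sum_iZ_i\otimes A_i-Z_0\otimes I,\qquad B(\lambda)=I\otimes B+\sum_iZ_i\otimes B_i.$$

We identify $\mathbb C^k\otimes\mathbb C^n$ with $\mathbb C^{n\times k}$, so that $Z\otimes K$ acts as $\xi\mapsto K\xi Z^T$.

### 4.1 Two algebraic lemmas

**Lemma 8** *Let $X\in\mathcal H^n$ and $\rho_i=A_i\xi+B_iu-(Z_i^*\otimes I)\xi$. Then*

$$2\operatorname{Re}\langle A(\lambda)\xi+B(\lambda)u,X\xi\rangle=\operatorname{tr}\big(\mathcal A(X)W(\xi,u)\big)-\sum_i\langle X\rho_i,\rho_i\rangle-\langle(r(\lambda)\otimes X)\xi,\xi\rangle.$$

**Proof:** Put $g_i=A_i\xi+B_iu$. Then

$$\langle X\rho_i,\rho_i\rangle=\langle Xg_i,g_i\rangle-2\operatorname{Re}\langle(Z_i\otimes I)g_i,X\xi\rangle+\langle(Z_iZ_i^*\otimes X)\xi,\xi\rangle.$$

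The trace equals $2\operatorname{Re}\langle A\xi+Bu,X\xi\rangle+\sum_i\langle Xg_i,g_i\rangle$. Substituting both expressions on the right gives the left side. □

**Lemma 9** *Let $\xi\in\mathbb C^{n\times k}$ have full column rank, and assume $\operatorname{im}\mathcal A^*(W(\xi,u))\subset\operatorname{im}\xi$. Then there is a frequency $\lambda$ of order $k$ with*

$$A(\lambda)\xi+B(\lambda)u=0,\qquad\xi\,r(\lambda)^T\xi^*=\mathcal A^*(W(\xi,u)).$$

**Proof:** Let $p^*\xi=0$. Multiplying (2) by $p^*$ on the left and $p$ on the right shows $p^*(A_i\xi+B_iu)=0$ for all $i$. Multiplying by $p^*$ alone then shows $p^*(A\xi+Bu)=0$. Hence there are $k\times k$ matrices $a_0,\dots,a_N$ with

$$A\xi+Bu=\xi a_0,\qquad A_i\xi+B_iu=\xi a_i.$$

Define $\lambda$ by $Z_i^T=a_i^*$ for $i\ge1$ and $Z_0^T=a_0+\sum_ia_ia_i^*$. The first equation is immediate. The second follows from $r(\lambda)^T=a_0+a_0^*+\sum_ia_ia_i^*$. □

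### 4.2 Stability

**Theorem 10** *The following are equivalent:*

1. *System (1) is internally stable.*
2. *$A(\lambda)$ is invertible for all $k$ and all $\lambda\in\overline{\mathcal U}_k$.*
3. *$A(\lambda)$ is invertible for all $\lambda\in\mathcal I_n$.*

**Proof:** Assume 1, and choose $X>0$ with $\mathcal K^*(X)<0$. Lemma 8 with $u=0$ gives $\operatorname{Re}\langle A(\lambda)\xi,X\xi\rangle<0$ for $\xi\neq0$. This proves 2, which contains 3.

Suppose that 1 fails. By Theorem 1 we have $\mathcal K(\xi\xi^*)=\beta\xi\xi^*$ for some $\beta\ge0$ and some $\xi$ of full column rank $k$, where $1\le k\le n$. Lemma 9 yields $\lambda$ with $A(\lambda)\xi=0$ and $r(\lambda)=\beta I$.

Define $\lambda(t)\in\mathcal I_k$ by replacing $Z_1$ with $Z_1+tI$ and adjusting the Hermitian part of $Z_0$ so that $r=0$. The matrix $A(\lambda(0))$ has the eigenvalue $\beta/2\ge0$, whereas $t^{-2}A(\lambda(t))\to-\frac12I$ as $t\to\infty$. So some $A(\lambda(t))$ has an imaginary eigenvalue $\mathrm i\omega$, and $A(\lambda(t)+\mathrm i\omega)$ is singular. Adding a zero frequency as a direct summand gives a point of $\mathcal I_n$ that violates 3. □

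From now on, (1) is internally stable unless stated otherwise. On the sets $\overline{\mathcal U}_k$ define

$$G(\lambda)=-A(\lambda)^{-1}B(\lambda).$$

Let $x=\boldsymbol Gv$ and $\lambda\in\mathcal U_k$, and apply Itô's product rule to $\Phi\otimes x$. The stochastic integrals are martingales by the Burkholder–Davis–Gundy inequality, since $\sup_{t\le T}\|\Phi(t)\|$ is square integrable. The function $\mathcal E[\Phi\otimes x]$ and its derivative are integrable, so the function vanishes at infinity. Integration gives $A(\lambda)\hat x+B(\lambda)\hat v=0$, that is, $\hat x=G\hat v$. By (7), Lemma 4 and Theorem 7, the operators $\boldsymbol G$ and $\boldsymbol L$ are therefore time-invariant, with symbols $G$ and $D+CG$.

The values of $G$ on $\mathcal U_k$ are averages of its values on $\mathcal I_k$. To see this, take $\lambda\in\mathcal U_k$, and let $\lambda_\mu$ have $Z_0+\frac12(\mu-1)r(\lambda)$ in place of $Z_0$. Then $r(\lambda_\mu)=(\operatorname{Re}\mu)\,r(\lambda)$. The rational function $\mu\mapsto G(\lambda_\mu)$ has no poles in $\operatorname{Re}\mu\ge0$ and vanishes at infinity. Poisson's formula gives

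$$G(\lambda)=\frac1\pi\int_{\mathbb R}G(\lambda_{\mathrm i\omega})\frac{d\omega}{1+\omega^2},\qquad\lambda_{\mathrm i\omega}\in\mathcal I_k. \tag{9}$$

### 4.3 Reduction to order $n$ and the stochastic $H^\infty$-norm

Let $V\subset\mathbb C^n$ be the smallest subspace that contains the images of $B$ and all $B_i$ and is invariant under $A$ and all $A_i$. We call (1) *reachable* if $V=\mathbb C^n$.

**Lemma 11** *If (1) is reachable, then $\mathcal A^*(W_1)>0$ for some $W_1\ge0$.*

**Proof:** Otherwise separation yields a nonzero $X\ge0$ with $\mathcal A(X)\le0$. For $x\in\ker X$ and any $u\in\mathbb C^m$, the Hermitian form of $\mathcal A(X)$ at $(x,u)$ equals $\sum_i|X^{1/2}(A_ix+B_iu)|^2$. This must vanish, so $(x,u)\in\ker\mathcal A(X)$. The first block row then gives $X(Ax+Bu)=0$. Thus $\ker X\supset V=\mathbb C^n$, a contradiction. □

**Lemma 12** *Let $M'\in\mathcal H^{n+m}$, and assume $\operatorname{tr}(M'W)<0$ for some $W\in\mathcal W$. Then there are $\lambda\in\mathcal U_n$ and $u\in\mathbb C^{m\times n}$ with*

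$$\operatorname{tr}\big(M'\,W(G(\lambda)u,u)\big)<0.$$

**Proof:** The system induced on $\mathbb C^n/V$ has no input and is internally stable. Projecting the equation $\mathcal A^*(W)=0$ to this quotient shows that the projection of the upper left block of $W$ lies in the kernel of an invertible operator. Hence $\operatorname{im}W\subset V\oplus\mathbb C^m$.

If $V=0$, then $G=0$ and the claim is clear. Otherwise we restrict the system to $V$. This does not change $G$, and frequencies of smaller order can be enlarged by direct sums. So we may assume reachability. Adding a small multiple of $W_1$ to $W$, we obtain

$$W\ge0,\qquad\mathcal A^*(W)>0,\qquad\operatorname{tr}(M'W)<0. \tag{10}$$

Suppose that $\operatorname{rank}W>n$. The Hermitian matrices with image in $\operatorname{im}W$ then form a real space of dimension at least $(n+1)^2>n^2+1$. It contains some $\Delta\ne0$ with $\mathcal A^*(\Delta)=0$ and $\operatorname{tr}(M'\Delta)=0$. For a suitable real $t$, the matrix $W+t\Delta$ satisfies (10) and has smaller rank.

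Repeating this step, we arrive at $W=W(\xi,u)$ with $\xi\in\mathbb C^{n\times n}$. The last two inequalities in (10) are strict, so after a small perturbation $\xi$ is invertible. Lemma 9 now gives $\lambda\in\mathcal U_n$ with $\xi=G(\lambda)u$. □

**Theorem 13** *For an internally stable system (1) with $n$ states,*

$$\|\boldsymbol L\|=\sup_{\lambda\in\mathcal I_n}\|D+CG(\lambda)\|.$$

**Proof:** The inequality "$\ge$" follows from Theorem 7 and continuity. Let $0\le\gamma<\|\boldsymbol L\|$, and choose $v$ with $\|\boldsymbol Lv\|>\gamma\|v\|$. The corresponding matrix $W\in\mathcal W$ in (3) satisfies $\operatorname{tr}(M'W)<0$ for

$$M'=\operatorname{diag}(0,\gamma^2I)-\begin{bmatrix}C&D\end{bmatrix}^*\begin{bmatrix}C&D\end{bmatrix}.$$

By Lemma 12, $\|D+CG(\lambda)\|>\gamma$ at some point of $\mathcal U_n$. By (9), the same holds at some point of $\mathcal I_n$. □

**Example 14** Let $dx=(ax+v)dt+a_1x\,dw$ and $y=x$, with real coefficients and $2a+a_1^2<0$. On $\mathcal I_1$ the transfer function is $(\mathrm i\omega+\frac12|z|^2-a-a_1z)^{-1}$. Its modulus is largest at $\omega=0$, $z=a_1$, so $\|\boldsymbol L\|=2/|2a+a_1^2|$. The ordinary frequencies, for which $z=0$, only give $1/|a|$.

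## 5 The equation $\mathcal R(X)=0$ in the frequency domain

### 5.1 The Popov function

Let $M\in\mathcal H^{n+m}$ be arbitrary. Let $X_0$ be the unique solution of the *linear* equation $P(X_0)=\mathcal K^*(X_0)+P_0=0$, and put

$$\tilde S=S(X_0),\qquad\tilde Q=Q(X_0),\qquad\tilde M=M+\mathcal A(X_0)=\begin{bmatrix}0&\tilde S\\\tilde S^*&\tilde Q\end{bmatrix}.$$

By Theorem 1,

$$P(X)\ge0\quad\Longrightarrow\quad X\le X_0. \tag{11}$$

By (3), the cost of $v$ for the initial state $0$ is

$$\mathcal E\int_0^\infty\begin{bmatrix}x\\v\end{bmatrix}^*M\begin{bmatrix}x\\v\end{bmatrix}dt=\langle\boldsymbol Jv,v\rangle,\qquad\boldsymbol J=\tilde Q+\tilde S^*\boldsymbol G+\boldsymbol G^*\tilde S.$$

We define the *Popov function* to be the symbol of $\boldsymbol J$, extended continuously to $\overline{\mathcal U}_k$:

$$\Psi(\lambda)=\tilde Q+\tilde S^*G(\lambda)+G(\lambda)^*\tilde S.$$

It depends linearly on $M$. On $\mathcal I_k$, Lemma 8 gives the alternative form

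$$\Psi=G^*P_0G+G^*S_0+S_0^*G+Q_0+\sum_iR_i^*X_0R_i,\qquad R_i=A_iG+B_i-(Z_i^*\otimes I)G.$$

For a system without noise and $\lambda=(\mathrm i\omega,0,\dots,0)$, this is the classical Popov function.

**Proposition 15** *The following are equivalent:*

*(a) $\boldsymbol J\ge0$.*

*(b) $\Psi\ge0$ on all $\overline{\mathcal U}_k$.*

*(c) $\Psi\ge0$ on $\mathcal I_n$.*

*(d) $\operatorname{tr}(MW)\ge0$ for all $W\in\mathcal W$.*

**Proof:** Lemma 5 and continuity give (a) ⇒ (b), and (b) contains (c). If (d) fails, then $\operatorname{tr}(\tilde MW)=\operatorname{tr}(MW)<0$ for some $W\in\mathcal W$. Lemma 12 with $M'=\tilde M$ gives $\langle\Psi(\lambda)u,u\rangle<0$ for some $\lambda\in\mathcal U_n$ and some $u$. By (9), condition (c) fails. Finally, (d) ⇒ (a) follows from (3). □

Let $E=\operatorname{diag}(0,I)$. Replacing $M$ by $M-\varepsilon E$ leaves $X_0$ and $\tilde S$ unchanged and subtracts $\varepsilon I$ from $\tilde Q$, $\boldsymbol J$ and $\Psi$.

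### 5.2 The frequency theorem

If $Q_\varepsilon=\tilde Q-\varepsilon I>0$, define the Hamiltonian matrices

$$\mathscr H_\varepsilon(\lambda)=\begin{bmatrix}A(\lambda)-B(\lambda)Q_\varepsilon^{-1}\tilde S^*&-B(\lambda)Q_\varepsilon^{-1}B(\lambda)^*\\[2pt]\tilde SQ_\varepsilon^{-1}\tilde S^*&-\big(A(\lambda)-B(\lambda)Q_\varepsilon^{-1}\tilde S^*\big)^*\end{bmatrix}.$$

For $\lambda\in\mathcal I_n$ they have size $2n^2\times2n^2$.

**Theorem 16** *Let (1) be internally stable, and let $M\in\mathcal H^{n+m}$ be arbitrary. The following are equivalent:*

*(i) $\mathcal R(X)=0$ has a stabilizing solution $X_+\in\operatorname{dom}_+\mathcal R$.*

*(ii) $\mathcal R(X)>0$ is solvable in $\operatorname{dom}_+\mathcal R$.*

*(iii) There is $\varepsilon>0$ such that $\Psi(\lambda)\ge\varepsilon I$ for all $\lambda\in\mathcal I_n$.*

*(iv) There is $\varepsilon>0$ such that $\tilde Q>\varepsilon I$ and no $\mathscr H_\varepsilon(\lambda)$ with $\lambda\in\mathcal I_n$ has an eigenvalue on the imaginary axis.*

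*(v) $\boldsymbol J=\boldsymbol V^*\boldsymbol V$ for a bounded and boundedly invertible time-invariant operator $\boldsymbol V$ on $L^2_m$.*

*The factor in (v) is unique up to left multiplication by a constant unitary matrix. One such factor has the transfer function*

$$Q(X_+)^{1/2}\big(I-FG(\lambda)\big),\qquad F=-Q(X_+)^{-1}S(X_+)^*.$$

**Proof:** (i) ⇒ (v). The equation $\mathcal R(X_+)=0$ means

$$M+\mathcal A(X_+)=\begin{bmatrix}-F&I\end{bmatrix}^*Q(X_+)\begin{bmatrix}-F&I\end{bmatrix}. \tag{12}$$

By (3), $\boldsymbol J=\boldsymbol V^*\boldsymbol V$ with $\boldsymbol V=Q(X_+)^{1/2}(I-F\boldsymbol G)$. The inverse of $I-F\boldsymbol G$ is $I+F\boldsymbol G_F$, where $\boldsymbol G_F$ is the input-to-state operator of the closed loop. This is bounded because $F$ is stabilizing.

(v) ⇒ (iii). We have $\boldsymbol J\ge\varepsilon I$ for some $\varepsilon>0$. Apply Proposition 15 to $M-\varepsilon E$.

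(iii) ⇒ (ii). If (ii) fails, the affine space $M+\mathcal A(\mathcal H^n)$ contains no positive definite matrix. Separation gives a nonzero $W\in\mathcal W$ with $\operatorname{tr}(MW)\le0$. We have $\operatorname{tr}(EW)>0$, since otherwise $W=\operatorname{diag}(Y,0)$ with $\mathcal K(Y)=0$, which forces $Y=0$. Thus $\operatorname{tr}((M-\varepsilon E)W)<0$. This contradicts (iii) by Proposition 15.

(ii) ⇒ (i). Let $\mathcal A(X)+M>0$. By (11), $X\le X_0$, and so $\tilde Q\ge Q(X)>0$. Theorem 2 therefore applies to the weight $\tilde M$, whose Riccati operator is $\mathcal R(X_0+\cdot)$.

(iii) ⇔ (iv). For a vector $(\xi,p)$ put $u=-Q_\varepsilon^{-1}(\tilde S^*\xi+B(\lambda)^*p)$. The vector lies in $\ker\mathscr H_\varepsilon(\lambda)$ if and only if

$$A(\lambda)\xi+B(\lambda)u=0,\qquad A(\lambda)^*p+\tilde Su=0.$$

Eliminating $\xi$ and $p$ shows that $\mathscr H_\varepsilon(\lambda)$ is singular if and only if $\Psi(\lambda)-\varepsilon I$ is singular. Moreover,

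$$\mathscr H_\varepsilon(\lambda)-\mathrm i\omega I=\mathscr H_\varepsilon(\lambda+\mathrm i\omega),\qquad\lim_{\omega\to\infty}\Psi(\lambda+\mathrm i\omega)=\tilde Q.$$

So (iv) implies $\Psi>\varepsilon I$ on $\mathcal I_n$, by continuity in $\omega$. Conversely, (iii) implies $\tilde Q\ge\varepsilon I$, and hence (iv) with $\varepsilon/2$.

It remains to prove uniqueness. If $\boldsymbol V_1$ is a second factor, then $T=\boldsymbol V_1\boldsymbol V^{-1}$ is unitary, and both $T$ and $T^*=T^{-1}$ are time-invariant. For $\lambda,\lambda'\in\mathcal U_k$ and small $t\ne0$ put

$$R=\begin{bmatrix}I&tI\\0&I\end{bmatrix},\qquad\lambda''=R^{-1}(\lambda\oplus\lambda')R\in\mathcal U_{2k}.$$

By (6), $\hat T(\lambda'')$ is block upper triangular with corner $t(\hat T(\lambda)-\hat T(\lambda'))$. Its adjoint is the symbol of $T^*$, so it is block upper triangular as well. Hence $\hat T$ is constant on each $\mathcal U_k$, with value $I\otimes\hat T(1,0,\dots,0)$. Thus $T$ is a constant matrix. □

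**Remark 17** (i) Theorem 16 extends to all stabilizable systems. A substitution $v=F_0x+v'$ transforms $\mathcal A(X)+M$ by a block triangular congruence. This changes neither $Q(X)$, nor $\mathcal R(X)$, nor the closed loop belonging to $X$. One may therefore apply a stabilizing $F_0$ first. Without stabilizability, (i) is impossible.

(ii) For a stabilizable system, condition (iii) describes the set $\mathcal M_2$ of [DH], consisting of the weights that satisfy (i), by explicit inequalities that are linear in $M$.

(iii) Condition (iv) concerns a family of Hamiltonians. We do not claim a reduction to a single eigenvalue problem.

### 5.3 A formula for $X_+$, and the non-strict inequality

**Theorem 18** *Let (1) be internally stable, and assume the equivalent conditions of Theorem 16. Then for every $x_0\in\mathbb C^n$,*

$$x_0^*X_+x_0=x_0^*X_0x_0-\max_{\lambda,\eta}\ c^*\Psi(\lambda)^{-1}c,\qquad c=\tilde S^*A(\lambda)^{-1}(\eta\otimes x_0).$$

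*The maximum is taken over all $\eta\in\mathbb C^n$ and all frequencies $\lambda$ of order $n$ with $r(\lambda)\ge\eta\eta^*$.*

**Proof:** By Proposition 15, $\Psi\ge\varepsilon I$ on $\overline{\mathcal U}_n$. Put $X=X_+-X_0$. By (11) and (12) we have $X\le0$ and $\tilde M+\mathcal A(X)\ge0$. Given $\lambda$, $\eta$ and $u$, let $\xi$ solve

$$A(\lambda)\xi+B(\lambda)u+\eta\otimes x_0=0. \tag{13}$$

The function

$$j(u)=\operatorname{tr}(\tilde MW(\xi,u))=\langle\Psi(\lambda)u,u\rangle-2\operatorname{Re}\langle c,u\rangle$$

has the minimum $-c^*\Psi(\lambda)^{-1}c$. With $x_1=(\eta^*\otimes I)\xi$, Lemma 8 gives

$$j(u)\ge-\operatorname{tr}(\mathcal A(X)W(\xi,u))\ge2\operatorname{Re}(x_1^*Xx_0)-x_1^*Xx_1\ge x_0^*Xx_0.$$

We now show that this bound is attained. We may assume $x_0\neq0$. Let $x$ be the closed-loop solution for the feedback $F$ of Theorem 16, with $x(0)=x_0$. Write $\mathcal E\int_0^\infty xx^*dt=\xi\xi^*$ with $\xi$ of full column rank, and put $u=F\xi$. By continuity of paths, $x_0\in\operatorname{im}\xi$, say $x_0=\xi\bar\eta$. By (3), $\mathcal A^*(W(\xi,u))=-x_0x_0^*$.

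Lemma 9 gives a frequency with $A(\lambda)\xi+B(\lambda)u=0$ and $r(\lambda)=-\eta\eta^*$. Replace $Z_0$ by $Z_0+\eta\eta^*$. Then $r(\lambda)=\eta\eta^*$ and (13) holds. By (12),

$$j(u)=-\operatorname{tr}\big(X\mathcal A^*(W(\xi,u))\big)=x_0^*Xx_0.$$

Padding with zeros raises the order to $n$. □

For fixed $\lambda,\eta,u$, the quantity $x_0^*X_0x_0+j(u)$ is linear in $M$. The formula thus exhibits $x_0^*X_+x_0$ as a minimum of explicit linear functions of $M$, which accounts for the concavity found in [DH, Theorem 20].

**Theorem 19** *Let (1) be internally stable and reachable. Then $\mathcal A(X)+M\ge0$ is solvable if and only if $\Psi\ge0$ on $\mathcal I_n$.*

**Proof:** Solvability implies condition (d) of Proposition 15. Conversely, let $\Psi\ge0$ on $\mathcal I_n$. For each $\varepsilon>0$, Theorem 16 gives $X_\varepsilon$ with $\mathcal A(X_\varepsilon)+M+\varepsilon E>0$. By (11), $X_\varepsilon\le X_0$. With $W_1$ from Lemma 11,

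$$\operatorname{tr}(X_\varepsilon\mathcal A^*(W_1))\ge-\operatorname{tr}((M+\varepsilon E)W_1).$$

Since $\mathcal A^*(W_1)>0$, the $X_\varepsilon$ stay bounded as $\varepsilon\to0$. Any limit point is a solution. □

### 5.4 Matrix frequencies cannot be avoided

Let $n\ge2$ and $N=1$. Choose a real skew-symmetric matrix $\Omega$ whose off-diagonal entries are all nonzero, and put

$$A_1=\operatorname{diag}(1,\dots,n),\qquad A^\circ=\Omega-\tfrac12A_1^2,\qquad A=A^\circ-\varepsilon I,\qquad B_1=0. \tag{14}$$

The invariant subspaces of $A_1$ are coordinate subspaces, so $A^\circ$ and $A_1$ have no common nontrivial invariant subspace. We have $\mathcal K^*(I)=-2\varepsilon I$. Hence the system is internally stable for $\varepsilon>0$, but not for $\varepsilon=0$.

**Theorem 20** *For every $n\ge2$ and every $\gamma>0$ there is an internally stable real system (1) with $n$ states, $m=q=N=1$ and $D=0$, such that*

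$$\|CG(\lambda)\|\le1\quad\text{for all }\lambda\in\overline{\mathcal U}_k,\ k<n,\qquad\text{but}\qquad\|\boldsymbol L\|>\gamma.$$

*Likewise, $\mathcal I_n$ cannot be replaced by $\mathcal I_{n-1}$ in Theorem 16 (iii).*

**Proof:** Let $A^\circ(\lambda)$ be the matrix $A(\lambda)$ of (14) for $\varepsilon=0$. Suppose that $A^\circ(\lambda)\xi=0$ with $\lambda\in\overline{\mathcal U}_k$ and $k<n$. Lemma 8 with $X=I$ and $u=0$ gives $\rho_1=0$. Thus

$$A_1\xi=\xi\bar Z_1,\qquad A^\circ\xi=\xi Z_0^T-A_1\xi Z_1^T.$$

So $\operatorname{im}\xi$ is a common invariant subspace of dimension less than $n$, and $\xi=0$.

To bound the inverse uniformly, put

$$T_0=(Z_0+I)^{-1}(Z_0-I),\qquad T_1=\sqrt2\,(Z_0+I)^{-1}Z_1.$$

Then

$$I-T_0T_0^*-T_1T_1^*=2(Z_0+I)^{-1}r(\lambda)(Z_0^*+I)^{-1}.$$

So $\overline{\mathcal U}_k$ corresponds bijectively to those pairs in the compact set $\mathcal B_k=\{T_0T_0^*+T_1T_1^*\le I\}$ for which $1\notin\sigma(T_0)$. The matrix $((Z_0+I)^{-1}\otimes I)A^\circ(\lambda)$ becomes

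$$\mathcal P(T)=\tfrac12(I-T_0)\otimes A^\circ+\tfrac1{\sqrt2}T_1\otimes A_1-\tfrac12(I+T_0)\otimes I.$$

For an arbitrary $T\in\mathcal B_k$, the space $\ker(I-T_0)$ reduces the contraction $T_0$ and is annihilated by $T_1^*$. Hence $\mathcal P(T)$ is block triangular with diagonal blocks $-I$ and $\mathcal P(T')$, where $T'$ is the compression of $T$ to the orthogonal complement of that space. The pair $T'$ corresponds to a frequency of order less than $n$ with $r\ge0$. So $\mathcal P$ is invertible on all of $\mathcal B_k$. By compactness and $\|(Z_0+I)^{-1}\|\le1$, there is a constant $\kappa$ with

$$\|A^\circ(\lambda)^{-1}\|\le\kappa\qquad\text{for all }\lambda\in\overline{\mathcal U}_k,\ k<n.$$

Since $A(\lambda)=A^\circ(\lambda+\varepsilon)$, the same bound holds for every $\varepsilon>0$.

By Theorem 10, however, $A^\circ(\lambda_0)$ is singular for some $\lambda_0\in\mathcal I_n$. Thus $\|A(\lambda_0)^{-1}\|\ge1/\varepsilon$, and for suitable indices $j,l$ the block $(I\otimes e_j^*)A(\lambda_0)^{-1}(I\otimes e_l)$ has norm at least $1/(n\varepsilon)$. Taking $B=e_l$, $C=e_j^*/\kappa$ and $\varepsilon<1/(n\kappa\gamma)$ proves the first claim.

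For the second, use this system with $\gamma=3$, and take $P_0=0$, $Q_0=3$ and $S_0^*=\vartheta C$ with $|\vartheta|=1$. Then $\Psi\ge I$ on $\mathcal I_{n-1}$. The numerical radius of $CG(\lambda_0)$ exceeds $3/2$, so $\Psi(\lambda_0)$ has a negative eigenvalue for a suitable $\vartheta$. □

Theorem 20 concerns our particular transfer function. The last result applies to other constructions as well. Recall that for a stable deterministic system with one input, $\boldsymbol J\ge0$ is characterized by a *one-parameter* rational family of linear inequalities in $M$.

**Theorem 21** *For every $n\ge2$ there is an internally stable system (1) with $n$ states and $m=N=1$ that has the following property. If $(\psi_\theta)_{\theta\in\Theta}$ is a semialgebraic family of real linear functionals on $\mathcal H^{n+1}$ such that, for all $M$,*

$$\boldsymbol J\ge0\iff\psi_\theta(M)\ge0\ \text{ for all }\theta\in\Theta,$$

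*then $\dim\Theta\ge2n-1$.*

**Proof:** Take (14) with $B=e_1$ and a small $\varepsilon>0$ chosen below. Write $\psi_\theta(M)=\operatorname{tr}(MW_\theta)$. By Proposition 15 and the bipolar theorem, $\mathcal W$ is the closed convex cone generated by the $W_\theta$. Normalize the nonzero $W_\theta$ to have trace one. By Milman's converse to the Krein–Milman theorem, their closure contains all extreme points of $\{W\in\mathcal W\mid\operatorname{tr}W=1\}$. This closure is a semialgebraic set of dimension at most $\dim\Theta$.

For $F\in\mathbb C^{1\times n}$, let $\mathcal K_{\varepsilon,F}$ be the operator $\mathcal K$ of the closed loop. We have

$$\mathcal K_{0,0}(Y)=[\Omega,Y]-\tfrac12[A_1,[A_1,Y]],\qquad\operatorname{tr}(Y\mathcal K_{0,0}(Y))=-\tfrac12\|[A_1,Y]\|_F^2.$$

So the kernel of $\mathcal K_{0,0}$ is $\mathbb RI$. Its image consists of matrices of trace zero, so $0$ is an algebraically simple eigenvalue. Near $(\varepsilon,F)=(0,0)$, this eigenvalue continues to a simple real analytic eigenvalue $\mu(\varepsilon,F)$ with an eigenvector $Y>0$. To first order,

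$$\mu(\varepsilon,F)=-2\varepsilon+\tfrac2n\operatorname{Re}(FB).$$

By the implicit function theorem, for a sufficiently small fixed $\varepsilon>0$ the nearby $F$ with $\mu(\varepsilon,F)=0$ form a manifold of real dimension $2n-1$.

For each such $F$, the matrix

$$W_F=\begin{bmatrix}I\\F\end{bmatrix}Y\begin{bmatrix}I\\F\end{bmatrix}^*$$

lies in $\mathcal W$. Any $W\in\mathcal W$ with $W\le W_F$ has the same form, with $Y$ replaced by an element of the one-dimensional kernel of $\mathcal K_{\varepsilon,F}$. So $W_F$ spans an extreme ray. The feedback is recovered from this ray by the rational map $W\mapsto W_{21}W_{11}^{-1}$. Such a map cannot raise the dimension of a semialgebraic set, so $\dim\Theta\ge2n-1$. □

## References

[Arv90] W. Arveson. Continuous analogues of Fock space II: The spectral $C^*$-algebra. *J. Funct. Anal.*, 90:138–205, 1990.

[BGM06] J. A. Ball, G. Groenewald, and T. Malakorn. Bounded real lemma for structured noncommutative multidimensional linear systems and robust control. *Multidimens. Syst. Signal Process.*, 17:119–150, 2006.

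[DH] T. Damm and D. Hinrichsen. On the parameter dependence of a class of rational matrix equations occuring in stochastic optimal control. Institute for Dynamical Systems, University of Bremen.

[DJ20] T. Damm and B. Jacob. On coercivity and the frequency domain condition in indefinite LQ-control. arXiv:2010.07401, 2020.

[Dok] N. Dokuchaev. A frequency criterion for the existence of an optimal control for Ito equations. arXiv:1101.0266.

[FS55] Y. Fourès and I. E. Segal. Causality and analyticity. *Trans. Amer. Math. Soc.*, 78:385–405, 1955.

[GL23] Z.-C. Guo and X. Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. arXiv:2207.11220, 2023.

[HP98] D. Hinrichsen and A. J. Pritchard. Stochastic $H_\infty$. *SIAM J. Control Optim.*, 36:1504–1538, 1998.

[JMS21] M. T. Jury, R. T. W. Martin, and E. Shamovich. Non-commutative rational functions in the full Fock space. *Trans. Amer. Math. Soc.*, 374:6727–6749, 2021.

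[LR95] P. Lancaster and L. Rodman. *Algebraic Riccati Equations.* Oxford, 1995.

[Pat98] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

[Pop95] G. Popescu. Multi-analytic operators on Fock spaces. *Math. Ann.*, 303:31–46, 1995.

[Pop99] G. Popescu. Poisson transforms on some $C^*$-algebras generated by isometries. *J. Funct. Anal.*, 161:27–61, 1999.

[Ran96] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, 28:7–10, 1996.

[SSS18] G. Salomon, O. M. Shalit, and E. Shamovich. Algebras of bounded noncommutative analytic functions on subvarieties of the noncommutative unit ball. *Trans. Amer. Math. Soc.*, 370:8639–8690, 2018.

[Wil71] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16:621–634, 1971.

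[Won68] W. M. Wonham. On a matrix Riccati equation of stochastic control. *SIAM J. Control*, 6:681–697, 1968.

[WZ01] H. Wu and X. Y. Zhou. Stochastic frequency characteristics. *SIAM J. Control Optim.*, 40:557–576, 2001.
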